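# Crowdsourcing with Unsure Option and Two-Coin Workers: The Optimal Cost of Majority Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unsure option lets a worker withhold a label when her confidence $c$ is below a threshold. Consider one binary task, anonymous workers with calibrated confidence, and a unit payment for each response, and let $H=\mathbb E(2c-1)^2$. If workers are equally accurate on the two classes, the analysis of Ding and Zhou gives error $\delta$ by majority voting at cost $H^{-1}\log(1/\delta)$, up to a factor $\log(1/H)$. We determine how far this guarantee extends to two-coin workers, whose accuracy depends on the class. For small $H$ and $\delta$, the optimal worst-case cost of majority voting with adaptive thresholds is $\Theta(H^{-\gamma}\log(1/\delta))$. Here $\gamma=5/4$ if the crowd is fully known, $\gamma=4/3$ if only its confidence distribution is known, and $\gamma=3/2$ if only a fixed number $r\ge2$ of confidence moments is known. We also find the exponents for offline mechanisms and for mechanisms that adapt only to who is unsure. The lower bounds need only an $O(\sqrt H)$ fraction of two-coin workers. Finally, for unrestricted aggregation, we determine the optimal cost up to constants for every known confidence distribution supported on $[1/2,3/4]$.

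## 1 Introduction

Training data are often labeled by putting the same question to several workers and taking the majority. Every response is paid for, so the requester wants to reach a given accuracy with few workers. One tool for this is the unsure option: the requester announces a threshold $T$, and a worker returns a label only if her confidence is at least $T$.

Ding and Zhou (2018) initiated the cost analysis of this option. When confidence equals ability, their bound says that majority voting has error at most $\delta$ at cost

$$O\!\left(\frac{\log(1/\delta)}{(2T-1)^2\Pr(c\ge T)}\right).\tag{1}$$

They set $T$ from the mean and variance of the crowd, or by an online algorithm that watches which workers are unsure. Let $H=\mathbb E(2c-1)^2$. For the best $T$ and small $H$, the bound (1) is $O(H^{-1}\log(1/H)\log(1/\delta))$; see (11). Order $1/H$ workers are needed even if all confidences are reported exactly, so one threshold and a plain vote appear nearly optimal.

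That analysis uses one-coin workers, who have the same accuracy on both classes. The binary Dawid–Skene model also contains two-coin workers. An example is a worker who occasionally spots a telltale sign of the positive class and otherwise leans slightly towards the negative class. Such a worker can be honest and perfectly calibrated.

This paper determines the cost of the unsure option when such workers are present. We consider a single task and anonymous calibrated workers, and charge one unit for each response, sure or unsure. Our main result is that, for small $H$ and $\delta$, the optimal worst-case cost of majority voting is $\Theta(H^{-\gamma}\log(1/\delta))$, with $\gamma$ given in Table 1.

| Thresholds and stopping may depend on | First $r\ge2$ confidence moments known | Confidence distribution known | Whole crowd known |
|---|:-:|:-:|:-:|
| no responses (offline) | $3/2$ | $3/2$ | $3/2$ |
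| who was unsure (label-blind) | $3/2$ | $4/3$ | $4/3$ |
| all responses (adaptive) | $3/2$ | $4/3$ | $5/4$ |

**Table 1.** The optimal exponent $\gamma$. In the first column, the constants and the range of $H$ depend on $r$.

Thus no way of choosing thresholds restores the exponent $1$ for majority voting, even with full knowledge of the crowd. This remains true when all but an $O(\sqrt H)$ fraction of the workers are one-coin. The lower bounds apply to the expected cost, and the matching algorithms obey a hard budget.

We then ask how much of the loss is due to majority voting. If any aggregation rule is allowed and the confidence distribution is known and supported on $[1/2,3/4]$, we obtain a formula for the optimal cost, up to absolute constants. A weighted vote attains it and removes the polynomial loss. For some distributions, the optimal cost still exceeds (1) by a factor of order $\log(1/H)$.

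Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 prove the lower bounds in Table 1. Section 6 treats other aggregation rules, Section 7 gives the matching algorithms, and Section 8 concludes.

## 2 Related Work

The worker model is due to Dawid and Skene (1979), and its two-coin form is standard in learning from crowds (Raykar et al. 2010). For one-coin workers, $H$ is the crowd quality of Karger et al. (2011). Unsure options were studied for active learning by Zhong et al. (2015) and for incentive design by Shah and Zhou (2015). The closest cost analyses are those of Ding and Zhou (2018) and Karge (2026), who characterizes the participation threshold with the best error exponent for majority voting. Both assume that accuracy does not depend on the class. Singer et al. (2026) give conditions for majority voting to be consistent with class-dependent accuracies.

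It is well known that a majority of sincere Bayesian voters can be wrong when signals are asymmetric (Austen-Smith and Banks 1996; Prelec et al. 2017; Schoenebeck and Tao 2021). Strategic abstention is studied by Feddersen and Pesendorfer (1996), Krishna and Morgan (2012) and McMurray (2013). The idea that a random participation cost makes turnout reflect intensity goes back to Ledyard (1984), and our offline algorithm uses a random threshold in the same way. Our question is how many workers are needed under the best choice of thresholds.

In hypothesis testing between two known distributions, quantizing each sample loses at most a logarithmic factor (Bhatt et al. 2021; Pensia et al. 2023). Choosing the quantizers interactively gains at most a constant factor (Kazemi et al. 2025). These results allow any final decision rule. We show that for the unsure option with majority voting, both the loss and the gain can be polynomial. Section 6 is related to mean estimation from threshold queries (Lau and Scarlett 2026), and its sampling density is a form of Neyman (1934) allocation.

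Our lower bounds build on the change-of-measure method of sequential analysis (Wald 1945) and, in one case, on standard moment matching. The additional ingredient is a supermartingale that ties the likelihood ratio to the vote tally.

## 3 Problem Formulation

A task has an unknown label $y\in\{-1,1\}$. Each worker has a guess and a confidence $c\in[1/2,1]$. Her **signed confidence** $X\in[-1,1]$ is the guess multiplied by $2c-1$. Given $y$, workers are i.i.d. They are **calibrated**: if $y$ is uniform, then $\Pr(y=1\mid X)=(1+X)/2$.

Equivalently, a **crowd** is a probability measure $Q$ on $[-1,1]$ with mean zero, and given $y$,

$$X\sim(1+yx)\,Q(dx).$$

We write

$$H=\int x^2\,dQ>0,\qquad \eta(t)=Q(|x|\ge t).$$

The function $\eta$ specifies the **confidence distribution**.

These are exactly the crowds of two-coin workers who know their own accuracies. A worker with sensitivity $\alpha$ and specificity $\beta$ has signed confidence $\frac{\alpha+\beta-1}{1+\alpha-\beta}$ or $-\frac{\alpha+\beta-1}{1-\alpha+\beta}$. This yields all mean-zero laws on at most two points, and every mean-zero law is a mixture of those. Symmetric measures $Q$ are the one-coin crowds in which confidence equals ability.

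We use the rescaled threshold $t=2T-1\in[0,1]$. A worker responds $a=\operatorname{sign}(X)$ if $|X|\ge t$, and $a=0$ (unsure) otherwise. When $X=t=0$, she tosses a fair coin.

A **mechanism** offers thresholds $t_1,t_2,\dots$ to fresh workers, stops at a time $\tau$, and pays $\tau$. It may be randomized. Workers are not tested individually. Except in Section 6, the output is the majority label: it is $1$ if the tally $S_\tau=\sum_{i\le\tau}a_i$ is nonnegative, and $-1$ otherwise.

**Definition 1.** A mechanism is **offline** if its thresholds and stopping time do not depend on the responses. It is **label-blind** if they depend on past responses only through $|a_1|,|a_2|,\dots$. An **adaptive** mechanism may use all past responses.

The mean-and-variance rule of Ding and Zhou is offline, and their online algorithm is label-blind.

The requester knows one of three things: the first $r$ moments of $|X|$ under $Q$ for a fixed $r\ge2$, the function $\eta$, or $Q$ itself. Each of these determines $H$.

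**Definition 2.** A mechanism is **$\delta$-correct** if, for both labels and every crowd consistent with the requester's knowledge, it stops almost surely and errs with probability at most $\delta$. Its **cost** is the supremum of $\mathbb E\tau$ over those labels and crowds. The **optimal worst-case cost** is the infimum of the costs of $\delta$-correct mechanisms, maximized over all states of knowledge with the given $H$.

Below, $K$ denotes a sufficiently large absolute constant, and $\gtrsim$ hides a positive absolute constant. We use the following form of Bernstein's inequality (see Boucheron et al. 2013).

**Lemma 1.** Let $Z_1,\dots,Z_n$ be i.i.d. with $|Z_i|\le B$ and $\mathbb EZ_i^2\le V$, and let $s>0$. Each of the events $\sum(Z_i-\mathbb EZ_i)\ge s$ and $\sum(Z_i-\mathbb EZ_i)\le-s$ has probability at most
$$\exp\Big(-\tfrac14\min\Big\{\frac{s^2}{nV},\frac sB\Big\}\Big).$$

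At threshold $t$ and label $y$, let $d_y(t)=\mathbb E[ya]$ be the drift towards the truth, and let $v_y(t)=\Pr(a\ne0)$.

**Lemma 2.** For every crowd and both labels,
$$\int_0^1d_y(t)\,dt=H,\qquad v_y(t)\le2\eta(t)\le\frac{2H}{t^2},\qquad\int_0^1v_y(t)\,dt\le2\sqrt H.\tag{2}$$
Moreover, for $0<b\le1$,
$$\int_0^bd_y(t)\,dt=\int|x|\min(|x|,b)\,dQ-b\int_b^1\frac{v_y(t)-\eta(t)}{t^2}\,dt.\tag{3}$$

*Proof.* For $t>0$,
$$d_y(t)=\int_{|x|\ge t}(|x|+y\operatorname{sign}x)\,dQ,\qquad v_y(t)-\eta(t)=y\int_{|x|\ge t}x\,dQ.$$
Integrate the first identity over $(0,b]$ and use
$$\operatorname{sign}(x)\min(|x|,b)=x\Big(1-b\int_b^1\mathbb I(|x|\ge t)\,t^{-2}dt\Big).$$
Since $\int x\,dQ=0$, this gives (3). The case $b=1$ is the first claim in (2). The other claims follow from $1+yx\le2$, Markov's inequality, and $\int_0^1\eta=\int|x|\,dQ\le\sqrt H$. ∎

## 4 Analysis on the Adaptive Mechanisms

A correct mechanism has to gather evidence about $y$, and it has to end with the tally on the right side. The next lemma accounts for both requirements at once.

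Let $(p_t)$ and $(p'_t)$ be families of laws on $\{-1,0,1\}$ with $p_t\ll p'_t$. Let $P$ and $P'$ be the laws of a run of a mechanism when responses are drawn from these families. For $\lambda\ge0$, put
$$M_t=\sum_{a:\,p_t(a)>0}\frac{p_t(a)^2}{p'_t(a)}\,e^{\lambda a}.$$

**Lemma 3.** (i) Suppose that $M_t\le e^{g(t)}$ for all $t$. Then every event $E\subseteq\{\tau<\infty\}$ determined by the run satisfies
$$\Big(\mathbb E_P\Big[\mathbb I_E\exp\Big(\tfrac12\lambda S_\tau-\tfrac12\sum_{i\le\tau}g(t_i)\Big)\Big]\Big)^2\le P'(E).\tag{4}$$

(ii) Suppose that $M_t\le e^\rho$ for all $t$, where $\rho>0$. Suppose also that the output is $1$ with probability at least $1-\delta$ under $P$ and at most $\delta$ under $P'$, where $\delta\le1/4$. Then
$$\mathbb E_P\tau\ge\frac3{8\rho}\log\frac1\delta.\tag{5}$$
If $\lambda=0$, this holds for any aggregation rule.

*Proof.* Let $L_n=\prod_{i\le n}p_{t_i}(a_i)/p'_{t_i}(a_i)$. Under $P$, the process $L_n\exp(\lambda S_n-\sum_{i\le n}g(t_i))$ is a nonnegative supermartingale starting at $1$. Its value at $\tau$, multiplied by $\mathbb I_E$, therefore has expectation at most $1$. Also $\mathbb E_P[\mathbb I_E/L_\tau]\le P'(E)$. The Cauchy–Schwarz inequality gives (4).

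For (ii), let $E$ be the event that the output is $1$. On $E$ we have $\lambda S_\tau\ge0$, so (4) and Jensen's inequality give
$$P(E)\exp\big(-\rho\,\mathbb E_P[\tau\mid E]/2\big)\le\sqrt\delta.$$
Hence $\mathbb E_P\tau\ge\rho^{-1}P(E)\log(P(E)^2/\delta)$. Finally, $P(E)\ge3/4$ and $P(E)^2\ge\sqrt\delta$. ∎

To bound $M_t$, let $\mu,v$ be the first two moments of $p_t$, and let $\mu',v'$ be those of $p'_t$. Put $\chi^2=\sum_a(p_t(a)-p'_t(a))^2/p'_t(a)$. The identity $p^2/p'=2p-p'+(p-p')^2/p'$ gives
$$M_t\le1+(2\mu-\mu')\sinh\lambda+(2v-v')(\cosh\lambda-1)+e^\lambda\chi^2.\tag{6}$$

All the hard crowds for Table 1 have one form. Let $\epsilon\to0$, and let $D_x$ be the point mass at $x$. Take a measure $U$ on $\{\epsilon<|x|\le1/2\}$, depending on $\epsilon$, with total mass $|U|=o(\epsilon)$ and $\int x\,dU=R\epsilon^2$, where $R\in\{7,8\}$. Define
$$Q_U=U+\Big(\frac12-|U|\Big)D_0+\Big(\frac14-\frac{R\epsilon}2\Big)D_\epsilon+\Big(\frac14+\frac{R\epsilon}2\Big)D_{-\epsilon}.\tag{7}$$

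This is a crowd with $H=\epsilon^2/2+\int x^2dU$. It is the sum of a symmetric measure and $U+R\epsilon D_{-\epsilon}$, which has mean zero and mass $O(\epsilon)$. So all but an $O(\sqrt H)$ fraction of its workers are one-coin.

Call a threshold **low** if $t\le\epsilon$, and **high** otherwise. At a high threshold, only workers from $U$ return labels. At a low threshold and under label $y$,
$$\Pr(a=\pm1)=\pi_t\pm\Big(\frac y4-\frac R2\Big)\epsilon+o(\epsilon),\tag{8}$$
where $\pi_t=1/4$ for $t>0$ and $\pi_0=1/2$. The probability of an unsure response is $1/2-|U|$ for $0<t\le\epsilon$, and $0$ for $t=0$.

**Lemma 4.** Let $p_t$ come from $Q_U$ with $R=7$ and $y=1$. Let $p'_t$ come from $Q_{U'}$ with $R\in\{7,8\}$ and $y=-1$. With $\lambda=4\epsilon$ and $\epsilon$ small enough, $M_t\le1$ at every low threshold.

*Proof.* By (8), $\mu=-\frac{13}2\epsilon+o(\epsilon)$ and $\mu'\ge-\frac{17}2\epsilon+o(\epsilon)$. The two laws differ by at most $\epsilon+o(\epsilon)$ at $a=\pm1$, and by $o(\epsilon)$ at $a=0$. Hence $\chi^2\le(8+o(1))\epsilon^2$. Also $2v-v'\le1+o(1)$. By (6),
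$$M_t\le1+(-18+8+8+o(1))\epsilon^2\le1.\qquad∎$$

Low thresholds are informative, but they push the tally towards $-1$ under both labels. Lemma 4 says that this push cancels the value of the information. The cost is therefore governed by the high thresholds.

**Theorem 1.** Let $\delta\le1/4$ and let $H$ be sufficiently small. The optimal worst-case cost of adaptive mechanisms is

- (a) $\Omega(H^{-5/4}\log(1/\delta))$ if the crowd is known;
- (b) $\Omega(H^{-4/3}\log(1/\delta))$ if the confidence distribution is known;
- (c) $\Omega(H^{-3/2}\log(1/\delta))$ if the first $r\ge2$ confidence moments are known.

In (c), the constant and the range of $H$ depend on $r$.

*Proof.* In each case we choose $U$ and $U'$ so that the requester has the same knowledge about $Q_U$ and $Q_{U'}$. We then apply Lemma 3(ii) to the families in Lemma 4, with $\lambda=4\epsilon$. Only high thresholds remain to be checked, and for them (6) gives
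$$M_t\le1+O\big(\epsilon|\mu|+\epsilon|\mu'|+\epsilon^2v+\chi^2\big).\tag{9}$$
If nobody returns a label at $t$, then $M_t=1$.

(a) Let $b=\epsilon^{1/2}$, $q=7\epsilon^2/b$ and $U=U'=qD_b$. Then $H=\epsilon^2/2+7\epsilon^{5/2}$. For $\epsilon<t\le b$, the response $-1$ never occurs, and
$$p_t(1)=q(1+b),\qquad p'_t(1)=q(1-b).$$
Thus $\chi^2=O(qb^2)$, and $M_t\le1+O(\epsilon q+qb^2)=1+O(\epsilon^{5/2})$.

(b) Let $b=\epsilon^{1/3}$ and $q=\epsilon^2/(2b^2)$. Put mass only at $\pm b$, with
$$U(\{\pm b\})=\frac q2(1\pm14b),\qquad U'(\{\pm b\})=\frac q2(1\pm16b).$$
These measures have $R=7$ and $R=8$. The two crowds have the same confidence distribution, and $H=\epsilon^2$. For $\epsilon<t\le b$,
$$p_t(\pm1)=\frac q2(1\pm15b+14b^2),\qquad p'_t(\pm1)=\frac q2(1\pm15b-16b^2).$$
Thus $\mu=\mu'=15qb$ and $\chi^2=O(qb^4)$. Therefore
$$M_t\le1+O(\epsilon qb+\epsilon^2q+qb^4)=1+O(\epsilon^{8/3}).$$

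(c) For $1\le j\le r+1$, let
$$x_j=\frac{(-1)^{j+1}j}{15(r+1)2^r},\qquad B_j=\binom{r+1}j.$$
The binomial identities give
$$\sum_jB_j\operatorname{sign}x_j=1,\qquad\sum_jB_j|x_j|=\frac1{15},\qquad\sum_jB_j\operatorname{sign}(x_j)|x_j|^k=0\quad(1\le k\le r).$$
Define
$$U=\frac{15\epsilon^2}2\sum_jB_j\frac{1-x_j}{|x_j|}D_{x_j},\qquad U'=\frac{15\epsilon^2}2\sum_jB_j\frac{1+x_j}{|x_j|}D_{x_j}.$$
By the first two identities, these measures have $R=7$ and $R=8$. By the third, the two crowds share their first $r$ confidence moments. The second identity and the case $k=2$ give $H=\epsilon^2$.

Since $(1+x)U(dx)=(1-x)U'(dx)$, we have $p_t=p'_t$ at every high threshold. As $|U|=O_r(\epsilon^2)$, (9) gives $M_t\le1+O_r(\epsilon^3)$.

In each case $H=\Theta(\epsilon^2)$, and $H$ takes every sufficiently small positive value. The bounds follow from (5). ∎

The crowd in (a) also shows that no fixed threshold makes the error vanish under both labels as the number of workers grows. At a low threshold, the majority converges to $-1$ whatever the label. At a high threshold, nobody ever returns $-1$.

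The exponents have a simple explanation. A unit of evidence from low thresholds puts the tally about $1/\epsilon$ behind. Winning this back from workers with $|X|=b$ costs about $b/\epsilon^3$. Obtaining the evidence from those workers directly costs $1/(\epsilon^2b)$ in (a) and $1/(\epsilon^2b^2)$ in (b), and is impossible in (c). Each construction chooses $b$ to make the cheaper route as expensive as possible.

## 5 Analysis on the Offline and Label-Blind Mechanisms

Restricting the feedback raises the cost even when the crowd is fully known.

**Theorem 2.** Let $H$ and $\delta$ be smaller than suitable absolute constants, and let the crowd be known. The optimal worst-case cost is $\Omega(H^{-3/2}\log(1/\delta))$ for offline mechanisms and $\Omega(H^{-4/3}\log(1/\delta))$ for label-blind mechanisms.

*Proof.* In the offline case, take $U=14\epsilon^2D_{1/2}$ and $\rho=\epsilon^3$, so that $H=4\epsilon^2$. In the label-blind case, take $U$ from Theorem 1(b) and $\rho=\epsilon^{8/3}$, so that $H=\epsilon^2$. Both have $R=7$.

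Let $p_t,P$ refer to $Q_U$ with $y=1$, and let $p'_t,P'$ refer to the same crowd with $y=-1$. Consider a $\delta$-correct mechanism with $\delta\le1/4$ and $m=\mathbb E_P\tau<\infty$. Let $N$ be the number of workers who are offered a low threshold.

*Step 1: correctness under $y=1$ limits $N$.* Apply Lemma 3(i) with both families equal to $(p_t)$ and with $\lambda=4\epsilon$. At low thresholds, (6) and (8) give
$$M_t\le1+(-26+8+o(1))\epsilon^2\le e^{-\epsilon^2}.$$
At high thresholds, (9) gives $M_t\le e^{K\rho}$. Hence
$$\mathbb E_P\exp\big(\tfrac12(\lambda S_\tau+\epsilon^2N-K\rho\tau)\big)\le1.$$
By Markov's inequality, each of the events $\lambda S_\tau+\epsilon^2N-K\rho\tau\le5$ and $\tau\le10m$ has probability at least $0.9$. Also $P(S_\tau\ge0)\ge3/4$. So the event
$$F=\{\tau\le10m,\ \ \epsilon^2N\le10K\rho m+5\}$$
has $P(F)\ge1/2$.

*Step 2: $F$ also occurs under $y=-1$.* In the offline case, $P'(F)=P(F)$.

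In the label-blind case, $F$ depends only on the internal randomness and the values $|a_i|$. The laws of $|a|$ under the two labels coincide unless $\epsilon<t\le b$. In that range they are Bernoulli with means $q(1\pm14b^2)$, so their $\chi^2$-divergence is $O(qb^4)=O(\rho)$. Apply Lemma 3(i) to these laws with $\lambda=0$.

In both cases we obtain
$$P'(F)\ge\tfrac14e^{-10K\rho m}.$$

*Step 3: on $F$, the tally is not reliably negative.* At low thresholds, define $\tilde p_t$ from $p'_t$ by splitting the probability of $a\neq0$ equally between $1$ and $-1$. At high thresholds, put $\tilde p_t=p'_t$. Let $\tilde P$ be the resulting law of the run. The law of $|a|$ is unchanged, so $\tilde P(F)=P'(F)$.

At high thresholds, $p'_t(1)\ge p'_t(-1)$. Indeed, $p'_t(-1)=0$ in the offline case, and the difference is $13qb$ or $0$ in the label-blind case. Now condition on the internal randomness and on $|a_1|,\dots,|a_\tau|$. Under $\tilde P$, the returned labels are independent, and each equals $1$ with probability at least $1/2$. Thus $E=F\cap\{S_\tau\ge0\}$ has $\tilde P(E)\ge P'(F)/2$.

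By (8), the $\chi^2$-divergence of $\tilde p_t$ from $p'_t$ is at most $K\epsilon^2$ at low thresholds. It is zero at high thresholds. Lemma 3(i) with $\lambda=0$ gives
$$\delta\ge P'(E)\ge\tilde P(E)^2e^{-K(10K\rho m+5)}\ge\tfrac1{64}e^{-20K\rho m-K(10K\rho m+5)}.$$
Hence $\rho m+1\gtrsim\log(1/\delta)$. For small enough $\delta$, this yields $m\gtrsim\rho^{-1}\log(1/\delta)$. ∎

## 6 Discussion on the Aggregation Rule

In this section only, the output may be any function of the run. Define
$$\Lambda=\int_0^1\sqrt{\eta(t)}\,dt.$$
Since $t\sqrt{\eta(t)}\le\int_0^t\sqrt\eta$, we have $H=\int_0^12t\eta(t)\,dt\le\Lambda^2$.

**Theorem 3.** Let the confidence distribution be known, and let $\delta\le1/4$. An offline mechanism with weighted voting is $\delta$-correct at cost
$$O\Big(\frac{\Lambda^2}{H^2}\log\frac1\delta\Big).\tag{10}$$
For every confidence distribution supported on $[1/2,3/4]$, this is optimal up to an absolute constant, among all adaptive mechanisms and all aggregation rules.

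*Proof.* For the upper bound, draw $m$ thresholds independently from the density
$$f(t)=\tfrac12\big(1+\sqrt{\eta(t)}/\Lambda\big),$$
and output the sign of $\sum_ia_i/f(t_i)$. By (2), the variable $Z=ya/f(t)$ satisfies $|Z|\le2$, $\mathbb EZ=H$ and $\mathbb EZ^2=\int_0^1v_y/f\le4\Lambda^2$. By Lemma 1, the error is at most $\exp(-mH^2/(16\Lambda^2))$.

For the lower bound, let $x:(0,1)\to[0,1/2]$ be nonincreasing, with $x(u)$ having tail function $\eta$ when $u$ is uniform. Put $\kappa=2H/\Lambda$ and
$$\phi_0(u)=\min\{1/2,\ \kappa/\sqrt u\}\ \mathbb I(x(u)>0).$$
Since $\phi_0$ is nonincreasing and $\eta/2\ge\kappa\sqrt\eta-\kappa^2/2$,
$$\int_0^1x\phi_0\,du=\int_0^{1/2}\!\!\int_0^{\eta(t)}\phi_0\,du\,dt\ge\int_0^{1/2}\min\Big\{\frac{\eta(t)}2,\kappa\sqrt{\eta(t)}\Big\}dt\ge\kappa\Lambda-\frac{\kappa^2}4\ge H.$$
Multiply $\phi_0$ by a constant in $(0,1]$ to obtain $\phi$ with $\int x\phi\,du=H$. Put $\psi=\phi-x$, so that $|\psi|\le1/2$.

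Define $Q$ by drawing $u$ uniformly and taking the value $\pm x(u)$ with probability $(1\pm\psi(u))/2$. Its mean is $\int x\psi\,du=0$, and it has the prescribed confidence distribution. Under $y=1$,
$$p_t(\pm1)=\frac12\int_0^{\eta(t)}(1\pm x)(1\pm\psi)\,du\ge\frac{\eta(t)}8,\qquad 0\le p_t(1)-p_t(-1)=\int_0^{\eta(t)}\phi\,du\le2\kappa\sqrt{\eta(t)}.$$

The mirror image of $Q$ has the same confidence distribution, and under $y=-1$ it gives $p'_t(a)=p_t(-a)$. Hence $\chi^2\le64\kappa^2$ at every threshold. Lemma 3(ii), with $\lambda=0$ and $\rho=256H^2/\Lambda^2$, completes the proof. ∎

To compare (10) with (1), let $W=\sup_tt^2\eta(t)$. The best value of (1) is $O(W^{-1}\log(1/\delta))$. We have
$$\frac1{4W}\le\frac{\Lambda^2}{H^2}\le\frac3{2H}\log\big(1+H^{-1/2}\big).\tag{11}$$
The first inequality follows from $H=\int2t\eta\le2\sqrt W\Lambda$. The second follows from
$$\Lambda^2\le\int_0^1(t+\sqrt H)\,\eta(t)\,dt\cdot\int_0^1\frac{dt}{t+\sqrt H}.$$
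The resulting bound on $1/W$ is a version of the reverse Markov inequality of Pensia et al. (2023).

Weighting each label according to its threshold therefore removes the polynomial loss. However, no aggregation rule recovers (1) from the confidence distribution alone. For small $w$, let
$$\eta(t)=\max\{\min(1,w/t^2),\ w\log(1/w)\}\quad\text{for }0<t\le1/2,$$
and let $\eta(t)=0$ for $t>1/2$. Then $H$ and $W$ are both $\Theta(w\log(1/w))$, while $\Lambda\gtrsim\sqrt w\log(1/w)$. So $\Lambda^2/H^2\gtrsim W^{-1}\log(1/H)$.

## 7 Algorithms Attaining the Lower Bounds

We return to majority voting. For an integer $J\ge0$, put $b_i=2^{i-J}$ for $0\le i\le J$. Split $(0,1]$ into the **bands** $I_0=(0,b_0]$ and $I_i=(b_{i-1},b_i]$. Let
$$w_0=\frac12,\qquad w_i=\frac1{8i(i+1)}\quad(i\ge1),$$
so that $\sum_{i\ge1}w_i=1/8$. Call band $i$ **good for $y$** if $\int_{I_i}d_y\ge w_iH$. By (2), each label has a good band.

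A **batch** from band $i$ consists of $m$ workers with independent uniform thresholds in $I_i$. The **margin** of a set of responses is $y\sum a$. Put
$$s_i=\frac{mw_iH}{2b_i},$$
and note that $s_{i+1}\le s_i/2$.

**Lemma 5.** If band $i$ is good for the true label, a batch from it has margin greater than $s_i$, except with probability $\exp(-m\Gamma_i/128)$. Here $\Gamma_0=H^{3/2}/b_0$, and $\Gamma_i=w_i^2H$ for $i\ge1$.

*Proof.* The variable $ya$ has mean $\mu\ge w_iH/b_i$ and second moment $V\ge\mu$. By (2), $V\le2\sqrt H/b_0$ if $i=0$, and $V\le8H/b_i^2$ otherwise. Lemma 1 with $s=m\mu/2$ gives the exponent $m\mu^2/(16V)\ge m\Gamma_i/128$. ∎

A label-blind mechanism can find a good band through (3), which expresses the drift in terms of response rates and the confidence distribution. The labels collected during the search also enter the vote. The following algorithm therefore searches from the top band down, so that the drift stays positive throughout.

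> **Algorithm 1** (label-blind band search). Input: $\eta$, $J$, $m$.
>
> Set $\hat G_J=H$. For $i=J,J-1,\dots,1$, run stage $i$:
>
> 1. Ask $n_i=\lceil m2^{-3i/2}\rceil$ workers, with independent uniform thresholds in $(0,b_i]$.
> 2. Let $\hat e_i$ be the average of $b_i\,\mathbb I(t>b_{i-1})\,(|a|-\eta(t))/t^2$ over these workers.
> 3. Set $\hat G_{i-1}=\int|x|\min(|x|,b_{i-1})\,dQ-b_{i-1}\sum_{k=i}^J\hat e_k$. The integral depends only on $\eta$.
> 4. If $\hat G_i-\hat G_{i-1}>3w_iH$, select band $i$ and leave the loop.
>
> If no band was selected, select band $0$. Ask one batch from the selected band. Output the majority of all labels received.

**Theorem 4.** For all $H\in(0,1]$ and $\delta\le1/4$, there are $\delta$-correct mechanisms that never ask more than $O(H^{-\gamma}\log(1/\delta))$ workers, in each of the following cases:

- (a) $\gamma=3/2$, offline, knowing only $H$;
- (b) $\gamma=4/3$, label-blind, knowing the confidence distribution;
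- (c) $\gamma=5/4$, adaptive, knowing the crowd.

*Proof.* In each case take $m=\lceil KH^{-\gamma}\log(1/\delta)\rceil$, and write $\ell=mH^\gamma$.

**(a)** Take $J=0$. The only band is good for both labels, and $m\Gamma_0=\ell$. By Lemma 5, one batch suffices.

**(b)** Choose $J$ with $H^{1/6}/2<b_0\le H^{1/6}$, and run Algorithm 1. Since $m2^{-3J/2}=mb_0^{3/2}\ge1$, we have $n_i\le2m2^{-3i/2}$. So at most $3m$ workers are asked.

Put
$$G_i=\int_0^{b_i}d_y(t)\,dt,\qquad e_i=\int_{I_i}\frac{v_y(t)-\eta(t)}{t^2}\,dt.$$
For the analysis, sample all stages and all possible final batches in advance. Consider the following events.

1. *For each $i\ge1$, $|\hat e_i-e_i|\le w_iH/b_i$.* The averaged variable has mean $e_i$ and absolute value at most $4/b_i$. By (2), its second moment is at most $192H/b_i^4$. The exponent in Lemma 1 is therefore
$$\gtrsim n_iw_i^2Hb_i^2\gtrsim\ell w_i^22^{i/2}.$$

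2. *For each $i\ge1$ with $G_i\ge0$, stage $i$ has margin at least $-s_i/2$.* Each term of the margin has mean $G_i/b_i\ge0$ and second moment at most $2\sqrt H/b_i$. The exponent is again $\gtrsim\ell w_i^22^{i/2}$, because
$$\frac{s_i^2b_i}{n_i\sqrt H}\gtrsim\frac{mw_i^2H^{3/2}2^{i/2}}{b_0}\ge\ell w_i^22^{i/2},\qquad s_i\gtrsim mw_iHb_i^2\gtrsim\ell w_i4^i.$$

3. *For each good band $i\ge0$, its batch has margin greater than $s_i$.* Lemma 5 applies with $m\Gamma_0\ge\ell$, and with $m\Gamma_i\ge mw_i^2Hb_i^2\gtrsim\ell w_i^24^i$ for $i\ge1$.

Since $w_i^22^{i/2}\gtrsim i+1$, the total failure probability is at most $4\sum_{i\ge0}e^{-c_0\ell(i+1)}$ for an absolute constant $c_0>0$. This is at most $\delta$ when $K$ is large. Assume from now on that all the events hold.

By (3) and event 1,
$$|\hat G_i-G_i|\le b_i\sum_{k>i}\frac{w_kH}{b_k}\le w_{i+1}H.$$
Suppose that stage $i$ is reached, or that $i=0$ and band $0$ is selected. Then $\hat G_i\ge H-3H\sum_{k>i}w_k\ge5H/8$, so $G_i\ge H/2$. Thus event 2 applies to every executed stage, and band $0$ is good if it is selected.

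If a band $i\ge1$ is selected, then $G_i-G_{i-1}\ge(3w_i-w_{i+1}-w_i)H\ge w_iH$, so that band is good too. Whichever band $i$ is selected, the total margin exceeds
$$s_i-\frac12\sum_{k\ge i}s_k\ge0.$$

**(c)** Choose $J$ with $H^{1/4}/2<b_0\le H^{1/4}$. Then $m\Gamma_0\ge\ell$, and for $j\ge1$,
$$m\Gamma_j\ge mw_j^2b_jH=mw_j^22^jb_0H\gtrsim\ell.$$
So for large $K$, the failure probability in Lemma 5 is at most $\delta/3$ for any good band.

Using $Q$, fix a good band $i(y)$ for each label, and let $i=\max\{i(1),i(-1)\}$. If $i=0$, one batch from band $0$ suffices. Otherwise put $t=b_i/2$. Band $i$ is good for some label, and $d_y\le2\eta(t)$ on that band. Hence $w_iH\le2t\eta(t)$.

Let $z=\log(3/\delta)$. First ask $n=\lceil8z/(t^2\eta(t))\rceil$ workers at threshold $t$. Since $w_ib_i\ge b_0/12$,
$$n\le\frac{16z}{t^2\eta(t)}\le\frac{64z}{w_ib_iH}=O(zH^{-5/4}).$$
Each response has second moment at most $2\eta(t)$ and mean $A+yB$, where
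$$A=\int_{|x|\ge t}\operatorname{sign}x\,dQ,\qquad B=\int_{|x|\ge t}|x|\,dQ\ge t\eta(t).$$
Let $\tilde y$ be the sign of $\sum a-nA$. By Lemma 1, $\tilde y=y$ except with probability $e^{-z}=\delta/3$. Again by Lemma 1, at most $4n\eta(t)\le256z/b_i^2$ labels are returned, except with probability $\delta/3$.

Now ask one batch from band $i(\tilde y)$ and stop. If $\tilde y=y$, then except with probability $\delta/3$ this batch has margin greater than
$$s_{i(y)}\ge s_i\ge\frac{mb_0H}{24b_i^2}\ge\frac{\ell}{48b_i^2}\ge\frac{256z}{b_i^2},$$
provided $K$ is large. This outweighs all the earlier labels. ∎

The mechanism in (c) tests the label first and then uses the outcome to choose thresholds. Its purpose is to show that Theorem 1(a) cannot be strengthened.

**Corollary 1.** For sufficiently small $H$ and $\delta$, the optimal worst-case cost of majority voting is $\Theta(H^{-\gamma}\log(1/\delta))$, with $\gamma$ as in Table 1. In the first column, the constants and the range of $H$ depend on $r$.

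*Proof.* More knowledge or more feedback cannot raise the optimal cost. Theorem 1 gives lower bounds for the last row, and Theorem 2 for the rest of the last column. Theorem 4 gives upper bounds on the diagonal. Together they determine all nine entries. ∎

## 8 Conclusions

For calibrated one-coin workers, a single confidence threshold with majority voting is nearly optimal. An $O(\sqrt H)$ fraction of calibrated two-coin workers is enough to defeat every fixed threshold. Varying the threshold restores correctness, at an optimal worst-case cost with exponent $5/4$, $4/3$ or $3/2$, according to what the requester knows and observes. A requester who knows the confidence distribution and is free to change the aggregation rule can avoid the polynomial loss, by randomizing the threshold and weighting each label accordingly.
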